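\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\ex}{\mathrm E}
\newcommand{\pr}{\mathrm P}
\newcommand{\df}{\,\mathrm d}
\newcommand{\la}{\lambda}
\newcommand{\dl}{\delta}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Worst-Case Performance of Threshold and Barrier Dividend Policies for
Piecewise-Deterministic Compound Poisson Risk Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Volkmer, Zhang and Zhu proved that threshold and barrier strategies are optimal in
piecewise-deterministic compound Poisson risk models with exponential claims, under differential
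conditions on the growth rate of the surplus. We determine how much of this conclusion survives when
the growth rate is an arbitrary positive Lipschitz function and the threshold or barrier may depend on
the initial surplus. Let $\nu$ be the claim intensity divided by the force of interest. Suppose that
claims are exponential and that the dividend rate is capped below the infimum of the growth rate. Then
the worst-case ratio of the optimal value to the best threshold value is exactly
$\R(\nu)=1+\frac{\nu}{\nu+1}+\frac{\nu^2}{(\nu+1)(\nu+2)}+\cdots\sim\sqrt{\pi\nu/2}$.
Allowing any fixed number of levels at which payment is switched on or off does not improve this
constant. For arbitrary positive claims the ratio is at most $3\sqrt{1+\nu}$. Without a cap, and for
every distribution of positive claims, the worst-case ratio is exactly $1+\nu$ for one barrier and lies
between $(1+\nu)/k$ and $1+\nu/k$ for $k$ barriers.
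\end{abstract}

\section{Introduction}\label{sect-intro}

In the restricted version of de Finetti's dividend problem, the payment rate may not exceed a cap. The
natural candidate for optimality is a threshold strategy, which pays at the maximal rate above a given
level and pays nothing below it. For exponential claims it is optimal in the Cram\'er-Lundberg model
\citep{GS}, and \citet{FW} treated the model with constant interest. \citet{KLP} proved its optimality
for spectrally negative L\'evy processes with a completely monotone jump density, and gave a
counterexample with gamma claims. \citet{AM12} found examples whose optimal policy has infinitely many
bands. Recently, \citet{GWWZ} showed that all thresholds can fail to be optimal for a diffusion with
surplus-dependent coefficients.

In the unrestricted version the corresponding candidate is a barrier strategy. It is optimal for L\'evy
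risk models under monotonicity or convexity assumptions on the jumps \citep{Loe,LR}, but not in
general \citep{AM05}. \citet{MP} studied criteria for its optimality when the premium depends on the
surplus, and \citet{Miao} did so for renewal models.

\citet{FVZZ} compared the two schemes in the piecewise-deterministic compound Poisson (PDCP) model,
where the surplus grows at a rate $g(x)$ between claims. Let $\la$ be the claim intensity and $\dl$ the
force of interest, and let the claims be exponential with mean $1/\alpha$. They showed that a barrier
is optimal if
\begin{equation}\label{fvzz}
\sup_{x\ge0}\{g''(x)+\alpha g'(x)-\alpha\dl\}<0,
\end{equation}
and that a threshold is optimal if, in addition, an inequality at $x=0$ holds. They also raised the
question of how general such conditions can be.

We ask what is left of these two theorems when the conditions on $g$ are removed altogether. The works
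above decide whether a simple strategy is optimal. The quantitative results closest to ours are those of
\citet{CY}, who proved that a barrier is asymptotically optimal for a Cram\'er-Lundberg model in the
diffusion limit, and of \citet{EK}, who estimated the loss of given strategies in a Brownian model with
exponential utility. Strategies supported on a fine grid are also known to approximate the optimal value
in various models; see, for example, \citet{AAM}. We know of no earlier bound that is uniform in the
growth rate.

Put $\nu=\la/\dl$ and
\begin{equation}\label{R-def}
\R(\nu)=\sum_{j=0}^\infty\frac{\nu^j}{(\nu+1)\cdots(\nu+j)}
=1+\nu\int_0^1(1-v)^\nu e^{\nu v}\df v .
\end{equation}
This is the companion of Ramanujan's $Q$-function studied by \citet[Section 1.2.11.3]{Knuth}. The second
equality follows by expanding $e^{\nu v}$. The substitution $v=s/\sqrt\nu$ shows that
$\R(\nu)\sim\sqrt{\pi\nu/2}$ as $\nu\to\infty$. The \emph{worst-case ratio} of a class of strategies is
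the supremum of the optimal value divided by the best value in the class. The supremum is taken over all
positive Lipschitz $g$, all initial surpluses and, in the restricted scheme, all caps below $\inf g$. The
strategy in the class may depend on the initial surplus. Our results are the following.

\begin{enumerate}
\item For exponential claims, the worst-case ratio of threshold strategies equals $\R(\nu)$ for all
$\la$, $\dl$ and $\alpha$ (Theorems \ref{thm-exp} and \ref{thm-ex1}). For any claim distribution on
$(0,\infty)$ it is at most $3\sqrt{1+\nu}$ (Theorem \ref{thm-general}). The order $\sqrt\nu$ of this
distribution-free bound is therefore best possible.

\item For exponential claims and every fixed $k\ge1$, the ratio is still $\R(\nu)$ for strategies that
switch between the rate zero and the cap at up to $k$ levels. It is at least $\R(\nu)/4$ if all
intermediate rates are allowed and the total variation of the rate is at most $k$ times the cap (Theorem
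\ref{thm-ex1}). This covers all monotone payment rates, and the multilayer strategies of \citet{AH} with
a fixed number of layers.

\item In the unrestricted scheme, for every claim distribution on $(0,\infty)$, the worst-case ratio of
barrier strategies equals $1+\nu$. With $k$ barriers it lies between $(1+\nu)/k$ and $1+\nu/k$ (Theorems
\ref{thm-barrier} and \ref{thm-ex2}).
\end{enumerate}

Thus the parallel between the two schemes ends once \eqref{fvzz} is dropped. For large $\nu$, one
threshold has a much better guarantee than one barrier. On the other hand, additional barriers reduce the
relative loss to zero uniformly in $g$, while additional thresholds do not reduce the worst-case loss at
all.

Section \ref{sect-model} fixes the model. Sections \ref{sect-restricted} and \ref{sect-singular} prove
the guarantees for the two schemes, and Section \ref{sect-examples} constructs the extremal examples.
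Section \ref{sect-conclusion} lists some open questions. Two technical lemmas are proved in the Appendix.

We write $I_A$ for the indicator of $A$, and set $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and
$a^+=a\vee0$.

\subsection{Problem Formulation}\label{sect-model}

A \emph{growth rate} is a Lipschitz function $g:[0,\infty)\to(0,\infty)$. Its flow is defined by
$\phi_y'(t)=g(\phi_y(t))$ and $\phi_y(0)=y$. Let $N$ be a Poisson process with rate $\la>0$. Let
$Y_1,Y_2,\dots$ be i.i.d.\ claims, independent of $N$, whose distribution function $Q$ satisfies
$Q(0)=0$. A dividend strategy is an adapted, c\`adl\`ag, nondecreasing process $D$ with $D(0-)=0$. The
controlled surplus is
\[
X^D(t)=x+\int_0^t g(X^D(s))\df s-\sum_{i=1}^{N(t)}Y_i-D(t),\qquad x\ge0 .
\]
A claim is settled before any dividend paid at the same instant, and no payment may exceed the available
surplus. With $\tau=\inf\{t:X^D(t)<0\}$ and $\dl>0$, the value of $D$ is
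\[
J(x,D)=\ex_x\int_{[0,\tau)}e^{-\dl t}\df D(t).
\]
The supremum over all strategies is denoted by $V(x)$. A \emph{cap} is a number $u_0$ with
$0<u_0<\inf g$. The supremum over absolutely continuous strategies with rate at most $u_0$ is denoted by
$V_R(x)$. This is the setting of \citet{FVZZ}.

Dividing $g$, $u_0$, $\la$ and $\dl$ by $\la+\dl$ changes only the unit of time. In all proofs and lemmas
we therefore assume that
\[
\la+\dl=1,\qquad\text{and we put}\qquad n=1/\dl=1+\nu,\qquad Kf(y)=\int_{[0,y]}f(y-z)\df Q(z).
\]
The waiting time for a claim then has expected discounted length $1$, and the discount factor over this
time has mean $\la$. Note that $\la n=\nu$. For exponential claims we also choose the monetary unit so
that $\alpha=1$.

\section{Restricted Payment Scheme}\label{sect-restricted}

Fix a growth rate $g$ and a cap $u_0$. A \emph{payment rate} is a right-continuous function
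$u:[0,\infty)\to[0,u_0]$ of bounded variation. It defines the strategy $\df D=u(X^D)\df t$, under which
the surplus moves with the positive speed $g-u$ between claims. We denote its value by $J^u(x)$. The
\emph{threshold strategy} at $d\ge0$ has $u=u_0I_{[d,\infty)}$, and we denote its value by $J_d(x)$.

\subsection{Lifetimes and General Claims}

We shall use the following comparison lemma, which is proved in the Appendix. The case $\eta=0$ is the
usual verification argument.

\begin{lem}\label{lem-comp}
Let $X$ be the surplus under a payment rate $u$, and put $f=g-u$. Let $r$ and $\Lambda$ be bounded Borel
functions on $[0,\infty)$. Let $\chi$ be locally Lipschitz with $|\chi-\Lambda|\le\eta$, where
$\eta\ge0$. If $f\chi'+r\le\Lambda-\la K\Lambda+\eta$ almost everywhere, then
\[
\ex_x\int_0^\tau e^{-\dl t}r(X_t)\df t\le\Lambda(x)+4n\eta .
\]
If instead $f\chi'+r\ge\Lambda-\la K\Lambda-\eta$ almost everywhere, the expectation is at least
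$\Lambda(x)-4n\eta$.
\end{lem}

Let $\psi$ solve the integro-differential equation
\begin{equation}\label{ide}
g\psi'=w,\qquad w:=\psi-\la K\psi,\qquad\psi(0)=1 .
\end{equation}
With $\kappa=1-\la Q$, this is the linear Volterra equation
$g(y)\psi'(y)=\kappa(y)+\int_0^y\kappa(y-z)\psi'(z)\df z$. Its kernel is bounded and positive, so $\psi$
exists and is locally Lipschitz and strictly increasing. Hence $\dl\psi\le w\le\psi$, and
\[
T:=\psi/w\quad\text{satisfies}\quad 1\le T\le n,\qquad T(0)=1 .
\]
Also $\psi(\phi_0(t))\ge e^{\dl t}$, so $\psi(\infty)=\infty$. Let $\tau_z$ be the time at which the
uncontrolled surplus first reaches $z$. Dynkin's formula \eqref{dynkin}, applied to $\psi$ at
$t\wedge\tau_z$ with $t\to\infty$, gives the familiar exit identity
\begin{equation}\label{exit}
\ex_y[e^{-\dl\tau_z};\,\tau_z<\tau]=\psi(y)/\psi(z),\qquad 0\le y\le z .
\end{equation}

We compare the dividend problem with two processes that do not involve the cap. The first is the
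uncontrolled surplus. Its discounted lifetime is $L(x)=\ex_x\int_0^\tau e^{-\dl t}\df t\le n$. The second
is the surplus \emph{frozen above $d$}. Between claims it moves with speed $g$ on $[0,d)$ and stands
still on $[d,\infty)$. Let $S_d(x)$ be the expected discounted time that it spends in $[d,\infty)$ before
ruin.

\begin{lem}\label{lem-reduce}
We have $V_R\le u_0L$ and $J_d\ge u_0S_d$. The function $S_d$ is nondecreasing, and
\begin{equation}\label{Sd}
S_d(y)=\frac{\psi(y)}{w(d)}\quad(y\le d),\qquad S_d(y)=1+\la KS_d(y)\quad(y\ge d).
\end{equation}
\end{lem}

\begin{proof}
Drive all processes by the same claims. A controlled surplus never exceeds the uncontrolled one, which
gives $V_R\le u_0L$. The frozen flow $y\mapsto y\vee(\phi_y(t)\wedge d)$ is nondecreasing in $y$ and lies
below the flow of the threshold strategy. This gives the monotonicity of $S_d$ and the bound
$J_d\ge u_0S_d$.

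The second formula in \eqref{Sd} follows by conditioning on the first claim. By \eqref{exit},
$S_d(y)=S_d(d)\psi(y)/\psi(d)$ for $y\le d$. Inserting this in the second formula at $y=d$ gives
$S_d(d)=T(d)$, and the first formula follows.
\end{proof}

For the rest of this section, fix $x\ge0$ and put
\[
M=\sup_{d\ge0}S_d(x)\in[1,n],\qquad \xi(z)=M\frac{\psi(z)}{\psi(x)},\qquad
\sigma=S_0=\sum_{j\ge0}\la^jQ^{*j}.
\]
By Lemma \ref{lem-reduce},
\begin{equation}\label{reduce}
\frac{V_R(x)}{\sup_dJ_d(x)}\le\frac{L(x)}{M},\qquad \sigma-\la K\sigma=1,\qquad\sigma(x)\le M .
\end{equation}
The inequalities $S_z(x)\le M$ also give
\begin{equation}\label{T-bounds}
T(z)\le M\quad(z\le x),\qquad T(z)\le\xi(z)\quad(z\ge x).
\end{equation}

\begin{thm}\label{thm-general}
For every claim distribution on $(0,\infty)$, every growth rate $g$, every cap $u_0<\inf g$ and every
$x\ge0$,
\[
V_R(x)\le3\sqrt{1+\nu}\,\sup_{d\ge0}J_d(x).
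\]
\end{thm}

The square root has a simple explanation. If no threshold performs well, then \eqref{T-bounds} forces the
nonnegative martingale $e^{-\dl t}\psi(X_t)I_{\{t<\tau\}}$ to fluctuate. Its lifetime can then be bounded
like that of a centred random walk on the half-line.

\begin{proof}
We show that $L(x)\le3\sqrt n\,M$. Since $L\le n$, we may assume $3M\le\sqrt n$. Write $L(x)=L_++L_-$,
where $L_+$ and $L_-$ are the expected discounted times that the uncontrolled surplus $X$ spends in
$(x,\infty)$ and in $[0,x]$ before ruin.

\emph{Step 1.} (Time above $x$) Put $\omega=\xi/T$, so that $g\xi'=\xi-\la K\xi=\omega$. By
\eqref{T-bounds}, $\omega\ge1$ on $[x,\infty)$. Let $F(s)=n-((\sqrt n-s)^+)^2$ and $\chi=F\circ\xi$. The
function $F$ is concave with $F(0)=0$, so Jensen's inequality gives $K\chi\le F(K\xi)$. Where
$\xi\le\sqrt n$, we have $K\xi=(\xi-\omega)/\la\le\sqrt n$, and hence
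\[
g\chi'-\chi+\la K\chi\le\xi^2-2\omega\xi-(\xi-\omega)^2/\la\le-\omega^2 .
\]
Where $\xi>\sqrt n$, the left-hand side is at most $-n+\la n=-1$. Apply Lemma \ref{lem-comp} with $u=0$,
$r=I_{(x,\infty)}$, $\Lambda=\chi$ and $\eta=0$. It gives $L_+\le F(M)=2\sqrt n\,M-M^2$.

\emph{Step 2.} (Time below $x$) Replace discounting by killing at an independent exponential time of rate
$\dl$. At ruin or killing, send the process to $-1$ and stop it. Put $\sigma=0$ on $(-\infty,0)$, so that
the measure $\df\sigma$ has a unit atom at $0$. While alive, the process jumps at rate $1$. By
\eqref{reduce}, each jump lowers $\sigma(X)$ by $1$ in conditional mean. Let $N_z$ be the number of jumps
with $X_t<z\le X_{t-}$. Then
\begin{equation}\label{L-minus}
L_-=\ex_x\sum_t I_{\{X_{t-}\le x\}}\big(\sigma(X_{t-})-\sigma(X_t)\big)
\le\int_{[0,x]}\ex_xN_z\df\sigma(z).
\end{equation}

We bound $\ex_xN_z$ by the upcrossing argument of \citet{Dub}. Fix $z\in[0,x]$ and let $z'=\phi_z(1)$. By
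\eqref{T-bounds}, $w\ge\psi(z)/M$ on $[z,\infty)$. Thus \eqref{ide} gives $\psi(z')\ge(1+1/M)\psi(z)$. By
\eqref{exit}, from any point of $[0,z]$ the killed process reaches $z'$ with probability at most
$M/(M+1)$. By the strong Markov property, the expected number of passages from below $z$ up to $z'$ is at
most $\sum_{j\ge1}(M/(M+1))^j=M$.

After each arrival at $z$ from below, there is no jump in the next unit of time with conditional
probability $e^{-1}$. In that case one such passage is completed, and different arrivals yield different
passages. So the expected number of arrivals is at most $eM$. There is an arrival between any two jumps
counted by $N_z$. Hence $\ex_xN_z\le1+eM\le4M$.

Now \eqref{L-minus} and $\sigma(x)\le M$ give $L_-\le4M^2$. Therefore
$L(x)\le2\sqrt n\,M+3M^2\le3\sqrt n\,M$.
\end{proof}

\subsection{Exponential Claims}\label{sect-exp}

Let $Q(y)=1-e^{-y}$. For continuous $f$, the function $Kf$ is the unique solution of
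\begin{equation}\label{K-ode}
(Kf)'+Kf=f,\qquad Kf(0)=0 .
\end{equation}
Differentiating \eqref{Sd} gives $S_d'=1-\dl S_d$ on $[d,\infty)$. In particular,
\[
\sigma(y)=n-\nu e^{-\dl y},\qquad\sigma'(y)=1-\dl\sigma(y)=\la e^{-\dl y}.
\]
Since $K\psi<\psi$, we have $T<n$. Differentiating the definition of $w$ gives $w'=w/g+\dl\psi-w$. Hence
$T$ satisfies the Riccati equation
\begin{equation}\label{riccati}
T'=T(1-\dl T)-\frac{T-1}{g}.
\end{equation}
Finally, define
\[
p(y)=\la\exp\Big(-\dl\int_0^y\sigma(z)\df z\Big).
\]
With $v=1-e^{-\dl y}$ we have $p(y)=\la(1-v)^ne^{\nu v}$ and $\df y=n\df v/(1-v)$. So \eqref{R-def}
becomes
\begin{equation}\label{R-p}
\R(\nu)=1+\int_0^\infty p(y)\df y .
\end{equation}

\begin{lem}\label{lem-L}
Let $A(z)=n-\nu\exp\big(-\dl\int_0^zT(y)\df y\big)$. Then
\begin{equation}\label{L-formula}
L(y)=\psi(y)\int_y^\infty A(z)\frac{\psi'(z)}{\psi(z)^2}\df z,\qquad y\ge0 .
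\end{equation}
\end{lem}

\begin{proof}
Denote the right-hand side by $\Lambda$, and note that $0\le\Lambda\le n$. Put $q=(\Lambda-A)/T$. Since
$\psi'/\psi=1/(gT)$, we have $g\Lambda'=q$. From $A'=T(1-\dl A)$ and \eqref{riccati},
\[
q'=\frac{\Lambda'-A'-qT'}{T}=\frac qg-1-q+\dl\Lambda .
\]
Thus $B=\Lambda-1-q$ satisfies $B'+B=\la\Lambda$. Also $B(0)=0$, because $A(0)=T(0)=1$. By \eqref{K-ode},
$B=\la K\Lambda$, that is, $g\Lambda'+1=\Lambda-\la K\Lambda$. The two parts of Lemma \ref{lem-comp},
with $u=0$, $r=1$ and $\eta=0$, give $L=\Lambda$.
\end{proof}

\begin{thm}\label{thm-exp}
Let the claims be exponential. For every growth rate $g$, every cap $u_0<\inf g$ and every $x\ge0$,
\[
V_R(x)\le\R(\nu)\sup_{d\ge0}J_d(x).
\]
\end{thm}

\begin{proof}
By \eqref{reduce} it suffices to prove $L(x)\le\R(\nu)M$. This is clear if $M=n$. Otherwise define $m$ by
$\sigma(m)=M$, and note that $m\ge x$. We bound $\int_0^zT$, and thereby $A(z)$.

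\emph{Step 1.} (Levels below $x$) Let $z\le x$. On $[z,x]$, both $S_z$ and $\sigma(\cdot+m-x)$ solve
$S'=1-\dl S$. At the point $x$ the first is at most $M$ and the second equals $M$. Hence
$T(z)=S_z(z)\le\sigma(z+m-x)$, and
\begin{equation}\label{below}
\int_0^xT\le\int_0^m\sigma .
\end{equation}

\emph{Step 2.} (Levels above $x$) Since $1/g=T\xi'/\xi$, equation \eqref{riccati} can be written as
\[
T=\frac{T'}{1-\dl T}+\frac{T(T-1)}{1-\dl T}\,\frac{\xi'}{\xi}.
\]
Let $z\ge x$ satisfy $\xi(z)<n$, and define $y\ge m$ by $\sigma(y)=\xi(z)$. By \eqref{T-bounds},
$1\le T\le\xi<n$ on $[x,z]$. The function $s\mapsto s(s-1)/(1-\dl s)$ increases on $[1,n)$. Integrating
over $[x,z]$ and using $\sigma'=1-\dl\sigma$, we obtain
\[
\int_x^zT\le\int_1^{\sigma(y)}\frac{\df s}{1-\dl s}+\int_{\sigma(m)}^{\sigma(y)}\frac{s-1}{1-\dl s}\df s
=y+\int_m^y(\sigma-1)=m+\int_m^y\sigma .
\]
Together with \eqref{below}, this gives
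\begin{equation}\label{A-bound}
A(z)\le A_m(y):=n-ne^{-\dl m}p(y).
\end{equation}

\emph{Step 3.} (Integration) By \eqref{L-formula}, $L(x)/M=\int_x^\infty A\,\xi'\xi^{-2}\df z$. The range
where $\xi\ge n$ contributes at most $1$, since $A\le n$. On the remaining range we use \eqref{A-bound}
and integrate by parts. As $A_m'=e^{-\dl m}\sigma p$ and $A_m(\infty)=\sigma(\infty)=n$,
\[
\frac{L(x)}{M}\le1+\int_m^\infty A_m\frac{\sigma'}{\sigma^2}\df y
=\frac{A_m(m)}{\sigma(m)}+e^{-\dl m}\int_m^\infty p .
\]
In view of \eqref{R-p}, it remains to prove that $A_m(m)\le\sigma(m)\big(1+\int_0^mp\big)$ for all
$m\ge0$. Both sides equal $1$ at $m=0$. Since $p\le\la$,
\[
\frac{\mathrm d}{\mathrm dm}A_m(m)=e^{-\dl m}p(m)\big(1+\sigma(m)\big)
\le\sigma'(m)+\sigma(m)p(m)
\le\frac{\mathrm d}{\mathrm dm}\Big[\sigma(m)\Big(1+\int_0^mp\Big)\Big].
\]
This completes the proof.
\end{proof}

\begin{rem}\label{rem-equalizer}
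The proof points to an extremal model, namely $x=0$ and $g_*(y)=1/\sigma'(y)=e^{\dl y}/\la$. For this
function $\psi=T=\sigma$ and $w\equiv1$, so that $S_d(0)=1$ for every $d$. However, $g_*$ is not
Lipschitz. An extremal example must also make both inequalities of Lemma \ref{lem-reduce} nearly tight at
once. Section \ref{sect-ex1} deals with these two points.
\end{rem}

\section{Unrestricted Payment Scheme}\label{sect-singular}

The \emph{barrier strategy} at $b\ge0$ immediately pays any excess over $b$, and it pays at rate $g(b)$
while the surplus is at $b$. A \emph{$k$-barrier strategy} uses a fixed set of at most $k$ levels. At time
zero and after each claim it selects one of these levels, and it follows that barrier strategy until the
next claim. This class contains the usual band strategies with $k$ bands. For $k=1$ it is the class of
barrier strategies. Let $V_k(x)$ be the supremum of $J(x,D)$ over all $k$-barrier strategies.

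We use the first-claim operator of piecewise-deterministic control \citep{Davis}, in an integrated form
that also appears in \citet{Miao}. Fix $\ell>0$. For a bounded Borel function $f$ on $[0,\ell]$ and
$b,y\in[0,\ell]$, put
\begin{equation}\label{Tb}
\T_bf(y)=y+\int_0^\infty e^{-s}H_f\big(\phi_y(s)\wedge b\big)\df s,\qquad H_f(z)=g(z)-z+\la Kf(z).
\end{equation}
Before the first claim, the barrier strategy at $b$ produces the path $z_s=\phi_y(s)\wedge b$, with
$z_{0-}=y$ and $\df D=g(z_s)\df s-\df z_s$. Integration by parts therefore shows that $\T_bf(y)$ is the
value of following this strategy until the first claim and then, unless ruined, receiving $f$ at the new
surplus. The next lemma is proved in the Appendix.

\begin{lem}\label{lem-W}
There is a nonnegative, continuous, strictly increasing function $W$ on $[0,\ell]$ such that
$W=\max_{b\in[0,\ell]}\T_bW$. It has the following properties.
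\begin{itemize}
\item[(i)] If $W(y)=\T_bW(y)$, then $\T_bW=W$ on $[y,y\vee b]$, and $\T_bW$ is increasing on $[y,\ell]$.
\item[(ii)] If $\phi_x(t_0)<\ell$, then $\ex_x\int_{[0,t_0]\cap[0,\tau)}e^{-\dl t}\df D(t)\le W(x)$ for
every strategy $D$.
\end{itemize}
\end{lem}

\begin{thm}\label{thm-barrier}
For every claim distribution on $(0,\infty)$, every growth rate $g$, every $k\ge1$ and every $x\ge0$,
\[
V(x)\le\Big(1+\frac\nu k\Big)V_k(x).
\]
\end{thm}

\begin{proof}
Fix $t_0>0$ and $\ell>\phi_x(t_0)$. We construct a $k$-barrier strategy whose value at $x$ is at least
$W(x)/(1+\nu/k)$. The theorem then follows from Lemma \ref{lem-W}(ii) on letting $t_0\to\infty$.

Put $C=W(x)/(\la+k\dl)$ and
\[
y_j=\min\{y\ge0:W(y)\ge(\la+j\dl)C\},\qquad j=1,\dots,k .
\]
Then $y_1\le\dots\le y_k=x$. Choose $b_j$ with $W(y_j)=\T_{b_j}W(y_j)$, and let
$\ell'=x\vee\max_jb_j$. When the surplus is $y\in[0,\ell']$, select the level
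\[
b(y)=\begin{cases}
b_1,&y<y_1,\\
b_j,&y_j\le y<y_{j+1},\ 1\le j<k,\\
b_k,&y=x,\\
\max_jb_j,&x<y\le\ell'.
\end{cases}
\]
Under this strategy the surplus never exceeds $\ell'$. Its value $v$ is bounded and nonnegative on
$[0,\ell']$, and $v(y)=\T_{b(y)}v(y)$. Let $\Delta=\sup_{[0,\ell']}(W-v)^+$. By \eqref{Tb},
\[
v(y)\ge\T_{b(y)}W(y)-\la\Delta .
\]

On $[0,y_1)$ we have $W-v\le W\le C$. For $y\in[y_j,y_{j+1})$, Lemma \ref{lem-W}(i) gives
$\T_{b_j}W(y)\ge W(y_j)\ge W(y)-\dl C$, so $W(y)-v(y)\le\dl C+\la\Delta$. For $y\in[x,\ell']$, the same
lemma gives $\T_{b(y)}W(y)=W(y)$, so $W(y)-v(y)\le\la\Delta$. Thus $\Delta\le C\vee(\dl C+\la\Delta)$,
which implies $\Delta\le C$. Finally,
\[
v(x)\ge W(x)-\la C=k\dl C=\frac{W(x)}{1+\nu/k}.\qedhere
\]
\end{proof}

\section{Examples}\label{sect-examples}

Both examples use smooth growth rates with many narrow dips. In the first, the surplus crosses a dip
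quickly when no dividends are paid, but is held there when they are paid at the maximal rate. In the
second, the dips obstruct all upward movement.

\subsection{Restricted Payment Scheme}\label{sect-ex1}

Let $\U_k$ be the set of payment rates with total variation at most $ku_0$. Let $\U_k^0$ consist of those
that take only the values $0$ and $u_0$; these have at most $k$ switching levels. Every threshold strategy
belongs to $\U_1^0$, and every monotone payment rate belongs to $\U_1$.

\begin{thm}\label{thm-ex1}
Let the claims be exponential, and fix $\la,\dl,\alpha>0$, $k\ge1$ and $\varepsilon>0$. Each of the
following inequalities holds for some $C^\infty$ growth rate $g$ that is constant outside a bounded
interval and some cap $u_0<\inf g$:
\[
\text{\rm(a)}\ \ V_R(0)\ge\big(\R(\nu)-\varepsilon\big)\sup_{u\in\U_k^0}J^u(0);
\qquad
\text{\rm(b)}\ \ V_R(0)\ge\Big(\frac{\R(\nu)}4-\varepsilon\Big)\sup_{u\in\U_k}J^u(0).
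\]
In particular, the constant in Theorem \ref{thm-exp} cannot be lowered.
\end{thm}

\begin{proof}
We imitate the passage times of the function $g_*$ in Remark \ref{rem-equalizer}. The values are estimated
by perturbed test functions, as in homogenization theory \citep{Evans}.

\emph{Step 1.} (The limiting lifetime) With $\sigma$ and $p$ as in Section \ref{sect-exp}, define
\[
q_*(y)=\int_y^\infty p,\qquad L_*=n-np+\sigma q_* .
\]
Since $p'=-\dl\sigma p$, we have $L_*'=\sigma'q_*$. Moreover $L_*(0)=\R(\nu)$ by \eqref{R-p}, and
$L_*(\infty)=n$. The function $B=L_*-1-q_*$ satisfies $B(0)=0$ and
\[
B'+B=L_*-(1-p+\dl\sigma q_*)=\la L_* .
\]
Hence, by \eqref{K-ode},
\begin{equation}\label{Lstar}
L_*-\la KL_*=1+q_* .
\end{equation}

\emph{Step 2.} (The growth rate) Fix $\gamma\in(0,1)$ and $\eta>0$. Choose $\ell>0$ with
$n-\sigma(\ell)\le\eta$ and $q_*(\ell)\le\gamma$. Then also
$n-L_*(\ell)=\int_\ell^\infty q_*\sigma'\le\eta$. Let $h>0$ be small and such that $(\sigma(\ell)-1)/h$ is
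an integer. Constants in $O(\cdot)$ may depend on $\nu,k,\gamma,\ell$, but not on $h$ or on the strategy.

Divide $[0,\ell)$ into $O(1/h)$ half-open \emph{cells}, on each of which $\sigma$ increases by $h$. Since
$\sigma'(\ell)\le\sigma'<1$ on $[0,\ell]$, each cell has length greater than $h$ and of order $O(h)$. Call
the initial subinterval of length $\gamma h^2$ the \emph{slow part} of the cell, and the remainder its
\emph{fast part}. Set $u_0=h$ and define $g$ as follows.
\begin{itemize}
\item On each slow part, $g=h+h^2$.
\item On each fast part, $g$ is the length of that part divided by $(1-\gamma)h$. Thus $g\ge1$ there.
\item On $[\ell,\infty)$, $g=1$.
\end{itemize}
Now make $g$ infinitely differentiable by changing it on a set of length at most $h^4$ in each cell,
keeping $g\ge h+h^2>u_0$. For every payment rate we have $0<1/(g-u)\le h^{-2}$, both before and after the
change. So the passage time $\int\df y/(g-u)$ through a cell, or through a part of it, changes by at most
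$h^2$.

\emph{Step 3.} (A good strategy) Let $r$ equal $0$ on the slow parts and $1$ elsewhere. Put $u=u_0r$ and
$f=g-u$. For each cell $Z$,
\begin{equation}\label{times}
\int_Z\frac{\df y}{f}=h+O(h^2),\qquad\int_Z\frac{r\df y}{f}=(1-\gamma)h+O(h^2).
\end{equation}
Let $\Lambda=(1-\gamma)L_*$. Define $\chi$ by $\chi(0)=\Lambda(0)$ and
\[
f\chi'=(1-\gamma)(1+q_*)-r\ \text{ on }[0,\ell),\qquad\chi'=0\ \text{ on }[\ell,\infty).
\]
Consider a cell with left endpoint $y$. The function $q_*$ varies by $O(h)$ on it. By \eqref{times} and
$L_*'=\sigma'q_*$, both $\chi$ and $\Lambda$ have increment $(1-\gamma)q_*(y)h+O(h^2)$ over the cell. Both
oscillate by $O(h)$ within it. Summing over the cells, we get $|\chi-\Lambda|\le\eta+O(h)$ on
$[0,\infty)$.

By \eqref{Lstar}, $f\chi'+r=\Lambda-\la K\Lambda$ on $[0,\ell)$. On $[\ell,\infty)$ we have
$f\chi'+r=1\ge(1-\gamma)(1+q_*)=\Lambda-\la K\Lambda$. Lemma \ref{lem-comp} gives
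\begin{equation}\label{good}
V_R(0)/u_0\ge(1-\gamma)\R(\nu)-4n\eta-O(h).
\end{equation}

\emph{Step 4.} (Rates of small variation) Let $u\in\U_k$, $r=u/u_0$ and $f=g-u$. Call a cell
\emph{regular} if the oscillation of $r$ on it is at most $\sqrt h$. At most $k/\sqrt h$ cells are not
regular. For a regular cell $Z$, put $\theta=\inf_Zr$ and $t_Z=\int_Z\df y/f$. By Step 2,
\[
t_Z\ge\frac{\gamma h}{1+h-\theta}+(1-\gamma)h-h^2 .
\]
Uniformly in $\theta\in[0,1]$, it follows that
\[
\frac h{t_Z}\le\frac{1+h-\theta}{\gamma+(1-\gamma-h)(1+h-\theta)}
=\frac{1-\theta}{1-(1-\gamma)\theta}+O(h)\le1-c\theta+O(h).
\]
Here we may always take $c=\gamma$. If $u\in\U_k^0$ we may take $c=1$, because then $\theta\in\{0,1\}$.

Define $\chi$ by $\chi(0)=1$, by $f\chi'=h/t_Z$ on each regular cell $Z$, and by $\chi'=0$ elsewhere. Both
$\chi$ and $\sigma$ increase by exactly $h$ over a regular cell. Hence $|\chi-\sigma|\le h+k\sqrt h+\eta$.
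Since $r\le\theta+\sqrt h$ on a regular cell and $cr\le1$ everywhere,
\[
f\chi'+cr\le1+O(\sqrt h)=\sigma-\la K\sigma+O(\sqrt h)\qquad\text{almost everywhere.}
\]
Lemma \ref{lem-comp}, with $\Lambda=\sigma$ and with $cr$ in place of $r$, gives
\begin{equation}\label{bad}
c\,J^u(0)/u_0\le1+4n\eta+O(\sqrt h).
\end{equation}

\emph{Step 5.} Compare \eqref{good} with \eqref{bad}, choosing first $\eta$ and then $h$ small. The ratio
of $V_R(0)$ to the relevant supremum is at least $c(1-\gamma)\R(\nu)-\varepsilon/2$. For (a), take $c=1$
and $\gamma\le\varepsilon/(2\R(\nu))$. For (b), take $c=\gamma=1/2$.
\end{proof}

\subsection{Unrestricted Payment Scheme}

\begin{thm}\label{thm-ex2}
Fix a claim distribution on $(0,\infty)$, and fix $\la,\dl>0$, $k\ge1$ and $\varepsilon>0$. Put
$\beta=\nu/(1+\nu)$. There are a periodic $C^\infty$ growth rate and an initial surplus $x$ such that
$V(x)<\infty$ and
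\[
V(x)\ge\Big(\frac1{1-\beta^k}-\varepsilon\Big)V_k(x)\ge\Big(\frac{1+\nu}{k}-\varepsilon\Big)V_k(x).
\]
In particular, for $k=1$ the constant $1+\nu$ in Theorem \ref{thm-barrier} cannot be lowered.
\end{thm}

\begin{proof}
In our normalization $\beta=\la$, and the second inequality follows from $1-\la^k\le k\dl$. Given
$\eta>0$, choose $x$ so large that
\[
\sum_{j\ge0}\la^j\,\pr(Y_1+\dots+Y_j+j\le x)\ge n-\eta .
\]
Let $G>0$, $t_0>1$ and $0<h<1/t_0$. Choose a smooth $h$-periodic function $g$ with $0<g\le G=g(0)$ and
$\int_0^h\df y/g\ge1/h$. Under any strategy, the dividends paid from time $s$ on have present value at most
$e^{-\dl s}(x+Gs+Gn)$. In particular $V(x)<\infty$.

Consider the following strategy. At time zero and after each claim, pay the lump sum that rounds the
surplus down to a multiple of $h$. Then pay at rate $G$ until the next claim. Each rounding removes less
than $1$ from the surplus, so
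\begin{equation}\label{V-low}
V(x)\ge G(n-\eta).
\end{equation}

Now take any $k$-barrier strategy. Call the period from an arrival at the selected level until the next
claim a \emph{stay}. Continuous dividends are paid only during stays, at a rate of at most $G$. The $j$th
stay begins at a stopping time no earlier than the $(j-1)$st claim. Its expected discounted length is
therefore at most $\la^{j-1}$. So the first $k$ stays contribute at most $Gn(1-\la^k)$.

Rising by $h$ takes longer than $t_0$. This has two consequences. First, the lump sums paid in $[0,t_0]$
total at most $x+h(N(t_0)+1)$. Second, if all claims in $[0,t_0]$ exceed $h$, then a level at which a stay
has ended is not reached again by time $t_0$. In that case at most $k$ stays begin in $[0,t_0]$. The
opposite event has probability at most $t_0Q(h)$. Therefore
\[
V_k(x)\le Gn(1-\la^k)+x+h(1+t_0)+t_0Q(h)(x+Gn)+e^{-\dl t_0}(x+Gt_0+Gn).
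\]
Choose $G$ large, then $t_0$ large, and then $h$ small. Since $Q(0+)=0$, we obtain
$V_k(x)\le G\big(n(1-\la^k)+\eta\big)$. Together with \eqref{V-low}, this proves the theorem when $\eta$ is
small.
\end{proof}

\begin{rem}
The first numerical example of \citet{FVZZ} has exponential claims with $\la=2$ and $\dl=0.1$, so that
$\nu=20$. If its constant growth rate is replaced by an arbitrary one, the worst-case ratio is
$\R(20)\approx5.96$ for thresholds and $21$ for barriers. For general $\nu$, Theorem \ref{thm-barrier}
shows that $k\ge\nu$ is sufficient for $V_k\ge V/2$ to hold for all growth rates. Theorem \ref{thm-ex2}
shows that $k\ge\nu\ln2$ is necessary.
\end{rem}

\section{Conclusions and Remarks}\label{sect-conclusion}

For exponential claims, the conditions on the growth rate in the two optimality theorems of \citet{FVZZ}
can be removed at the cost of a factor $\R(\la/\dl)$ for thresholds and $1+\la/\dl$ for barriers. Neither
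factor can be lowered. Additional barriers bring the second factor down to $1$, whereas no fixed number of
switching levels changes the first.

Some constants remain undetermined. Over all claim distributions, we have only placed the worst-case ratio
of thresholds between $\R(\nu)$ and $3\sqrt{1+\nu}$. For exponential claims and the class $\U_k$, it lies
between $\R(\nu)/4$ and $\R(\nu)$. For $k\ge2$ barriers our two bounds differ by less than $1$, but they do
not coincide. Finally, the growth rates in our examples oscillate rapidly and come close to zero. Smaller
constants may hold if $g$ is monotone or everywhere exceeds the mean claim outflow.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-comp}]
Between claims $X$ moves with a speed that is bounded away from zero. It therefore spends no time in a set
of Lebesgue measure zero. Before ruin, $0\le X_t\le\phi_x(t)$. For locally Lipschitz $\chi$ and a bounded
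stopping time $\rho$, the chain rule and compensation of the jumps give Dynkin's formula
\begin{equation}\label{dynkin}
\ex_x[e^{-\dl\rho}\chi(X_\rho);\,\rho<\tau]
=\chi(x)+\ex_x\int_0^{\rho\wedge\tau}e^{-\dl s}\big(f\chi'-\chi+\la K\chi\big)(X_s)\df s .
\end{equation}
Under the first hypothesis, $f\chi'-\chi+\la K\chi\le-r+3\eta$ almost everywhere. Take $\rho=t$ and let
$t\to\infty$. The left-hand side of \eqref{dynkin} tends to zero because $\chi$ is bounded. Hence
\[
\ex_x\int_0^\tau e^{-\dl s}r(X_s)\df s\le\chi(x)+3n\eta\le\Lambda(x)+4n\eta .
\]
The second assertion follows by changing the signs of $r$, $\chi$ and $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-W}]
\emph{Step 1.} (Existence) For continuous $f$, put $U_b(y)=\T_bf(y)-y$. By \eqref{Tb}, this function is
absolutely continuous, $|U_b|\le\sup|H_f|$, and
\begin{equation}\label{Ub}
gU_b'=U_b-H_f\ \text{ a.e. on }[0,b],\qquad U_b=H_f(b)\ \text{ on }[b,\ell].
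\end{equation}
The functions $\T_bf$ are thus Lipschitz, uniformly in $b$. Consequently $\sup_b\T_b$ maps $C[0,\ell]$ into
the Lipschitz functions. It preserves nonnegativity and is a contraction with constant $\la$. Let $W\ge0$
be its fixed point.

For each $a\ge0$, the function $z\mapsto W(z-a)I_{\{z\ge a\}}$ is upper semicontinuous and
right-continuous. Hence so is $KW$. By Fatou's lemma, $b\mapsto\T_bW(y)$ is upper semicontinuous. The
supremum over $b$ is therefore attained.

\emph{Step 2.} (Property (i)) Take $f=W$ in \eqref{Ub}, and write $H=H_W$ and
$U(y)=W(y)-y=\max_bU_b(y)$. The choice $b=y$ shows that $U\ge H$. By \eqref{Ub}, every $U_b$ satisfies
$gU_b'\le U-H$ almost everywhere on $[0,\ell]$. Integrating and maximizing over $b$, we get
\begin{equation}\label{U-super}
U(z)\le U(y)+\int_y^z\frac{U-H}{g},\qquad y\le z .
\end{equation}

Suppose that $U(y)=U_b(y)$. If $b>y$, then $g(U-U_b)'\le U-U_b$ almost everywhere on $[y,b]$. Gronwall's
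inequality gives $U=U_b$ there, and so $gU_b'=U-H\ge0$ almost everywhere on $[y,b]$. In all cases $U_b$ is
constant on $[b,\ell]$. This proves (i). It also gives $U(z)\ge U_b(z)\ge U_b(y)=U(y)$ for $z\ge y$. Hence
$W$ is strictly increasing, and with \eqref{U-super} we obtain
\begin{equation}\label{qvi}
W'\ge1,\qquad gW'\le W-\la KW\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 3.} (Property (ii)) Up to time $t_0$ and before ruin, the surplus lies in $[0,\phi_x(t_0)]$. On
this interval put $W_\eta(y)=\eta^{-1}\int_y^{y+\eta}W$, where $0<\eta<\ell-\phi_x(t_0)$. This function is
nonnegative and continuously differentiable, with $W_\eta'\ge1$. So every payment lowers $W_\eta(X^D)$ by
at least its amount. It\^o's formula for processes of finite variation gives
\[
\ex_x\int_{[0,t_0]\cap[0,\tau)}e^{-\dl t}\df D(t)\le W_\eta(x)
+\ex_x\int_0^{t_0\wedge\tau}e^{-\dl t}\big(gW_\eta'-W_\eta+\la KW_\eta\big)(X^D(t))\df t .
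\]
As $\eta\downarrow0$, $W_\eta\to W$ uniformly and the integrand stays uniformly bounded. By \eqref{qvi} and
the right-continuity of $KW$, the upper limit of the integrand is nonpositive at every point. Fatou's lemma
now gives (ii).
\end{proof}

\end{document}
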